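# Conservative Predictive Inference under Exchangeability and Specificity Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference system assigns an exchangeable imprecise probability model to every finite set of categories. De Cooman, De Bock and Diniz proposed to combine probability assessments with general inference principles by passing to the most conservative coherent inference system that respects both. We ask whether this natural extension can be calculated. We answer the question for prior assessments, which state that certain gambles have non-negative lower prevision before anything has been observed.

Under representation insensitivity, with or without specificity, we express all prior and posterior lower previsions of the natural extension as minima over explicit sets of measures. Now let the assessment be finite and all gambles rational. Under representation insensitivity alone, these minima are algebraic numbers that can be found exactly. When specificity is added, the outcome depends on the values of the assessed gambles on constant sequences. If one of these values is negative, the assessment is inconsistent. If all are positive, the lower previsions can be computed to any accuracy. If zero values are allowed, the lower previsions that occur are precisely the lower semicomputable real numbers. Already for 32 categories, and under specificity with or without representation insensitivity, no algorithm can tell from the assessment whether the upper probability of one fixed event is zero or at least 0.99.

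## 1. Introduction

This paper is about calculating the consequences of probability assessments for an exchangeable sequence of categorical variables. A subject gives bounds for the previsions of a few gambles on the sequence, and wants to know which bounds follow for other gambles. The tightest such bounds make up the *natural extension* of the assessment (Walley, 1991). For a single category set, De Cooman and Quaeghebeur (2012) showed how to obtain it from a cone of polynomials on a simplex.

The subject may also accept principles that connect different category sets. *Representation insensitivity*, which goes back to Walley (1996), says that inferences are unaffected by pooling or relabelling categories. *Specificity* (Bernard, 1997) says that, given that the coming observations fall in a subset of the categories, earlier observations outside that subset may be discarded.

De Cooman, De Bock, and Diniz (2015) developed a framework in which assessments and principles can be used together. Their *inference systems* provide a model for every finite category set at once, and both principles are preserved under infima of such systems. An assessment that is consistent with the principles therefore has a natural extension that obeys them. This is an existence result. The infimum ranges over objects that involve all category sets and all sequence lengths, and it comes with no procedure for evaluating it. We ask: *is there such a procedure?*

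There are reasons to expect one. The input is a finite table of rational numbers. The constraints are linear in the unknown probabilities. Under exchangeability, gambles become polynomials on a simplex, and inequalities between such polynomials are decidable (Tarski, 1951). We shall see that for assessments made prior to any observation, representation insensitivity does allow exact calculation. But once specificity is imposed, *a finite rational assessment can determine an upper probability that is not a computable number*. We identify exactly which numbers arise under the two principles together, and we give a simple condition on the assessment that restores computability.

As far as we know, the computability of natural extension with inference principles has not been studied. Benavoli, Facchini, and Zaffalon (2019) discuss the complexity of coherence on a single possibility space, where undecidability comes from admitting gambles whose non-negativity is undecidable. Our gambles have no such defect. In the precise theory, Freer and Roy (2012) showed that computable exchangeable sequences have computable de Finetti measures. Ackerman, Freer, and Roy (2019) showed that conditioning on a continuous variable can destroy computability. Our uncomputable quantity is an unconditional upper probability for 32 categorical observations.

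Closer in spirit are undecidability results for other symmetric structures. Linear inequalities are undecidable for graph homomorphism densities (Hatami & Norine, 2011) and for translation-invariant distributions on the plane lattice (Wang & Navascués, 2018), although in both cases the optimal values can be approximated. Wang and Navascués also recall that feasibility is undecidable when a local support is prescribed, and our construction borrows this idea of combining a support constraint with relations between marginals. Li (2023) proved undecidability for conditional independence, where the constraints are non-linear. The model for our description of the possible values is the theorem of Hochman and Meyerovitch (2010) on entropies of multidimensional shifts of finite type. In our setting there is no lattice or graph on which to lay out a computation, and representation insensitivity does not even let the assessment tell the categories apart.

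Section 2 recalls inference systems and states the problem. In Section 3, we find the lower previsions of the natural extension of an arbitrary prior assessment. Section 4 derives the positive results on computation, and Section 5 the negative ones. Section 6 lists what remains open. Appendix A summarises the notation, and all proofs are in Appendix B.

## 2. Inference Systems and Assessments

The material in Sections 2.1 and 2.2 comes from De Cooman et al. (2015, Sections 5–7). We restate it in terms of homogeneous polynomials.

### 2.1 Polynomials and Forms

A *category set* is a non-empty finite set $A$, and $\mathbb N$ denotes the positive integers. For $\xi\in\mathbb R^A$ and $C\subseteq A$, we let $\xi_C:=\sum_{x\in C}\xi_x$, and we write $r_C\xi$ for the restriction of $\xi$ to $C$. The simplex $\Sigma_A$ consists of the $\theta\ge0$ with $\theta_A=1$, and its vertices are denoted by $e^x$. For a count vector $m\in\mathbb N_0^A$, we let $\xi^m:=\prod_x\xi_x^{m_x}$ and $A[m]:=\{x:m_x>0\}$. Any map $\sigma\colon C\to B$, onto or not, induces a linear map $R_\sigma\colon\mathbb R^C\to\mathbb R^B$ with $(R_\sigma\xi)_b:=\xi_{\sigma^{-1}(b)}$.

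A *form* on $A$ is a homogeneous polynomial in the $\xi_x$, $x\in A$. Every polynomial on $\Sigma_A$ is the restriction of a form. Two forms have the same restriction exactly when one is the other times a power of $\xi_A$. When we say that a form belongs to a set of polynomials on $\Sigma_A$, we mean that its restriction does.

A *gamble* on $n\ge1$ observations is a real function $f$ on $A^n$. It is represented by the form

$$\mathrm{Mn}(f):=\sum_{(x_1,\dots,x_n)\in A^n}f(x_1,\dots,x_n)\,\xi_{x_1}\cdots\xi_{x_n}.$$

Every (rational) form of degree $n$ represents some (rational) gamble. The value of $\mathrm{Mn}(f)$ at $e^x$ is the value of $f$ on the constant sequence $(x,\dots,x)$.

### 2.2 Inference Systems and Inference Principles

An *inference system* $\Phi$ assigns to each category set $A$ a set $\Phi(A)$ of polynomials on $\Sigma_A$. It is *coherent* if each $\Phi(A)$ is closed under positive linear combinations, excludes $0$, and contains all non-zero forms with non-negative coefficients. After observing the counts $m$, a gamble $f$ on the next observations is desirable when $\mathrm{Mn}(f)\xi^m\in\Phi(A)$. Its lower prevision is $\underline H_A(\mathrm{Mn}(f)|m)$, where

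$$\underline H_A(p|m):=\sup\{\lambda\in\mathbb R:(p-\lambda)\xi^m\in\Phi(A)\}.$$

For prior lower previsions, where $m=0$, we omit $m$.

The functional $\underline H_A(\cdot|m)$ is a coherent lower prevision on the polynomials. Let $\mathfrak M(\Phi,A,m)$ be the set of Borel probability measures $\mu$ on $\Sigma_A$ with $\int p\,d\mu\ge\underline H_A(p|m)$ for all $p$. Then

$$\underline H_A(p|m)=\min_{\mu\in\mathfrak M(\Phi,A,m)}\int p\,d\mu. \tag{1}$$

By Theorem 7 of De Cooman et al. (2015), a coherent $\Phi$ is *representation insensitive* if and only if, for all onto maps $\rho\colon A\to D$, all forms $p$ on $D$ and all $m\in\mathbb N_0^A$,

$$(p\circ R_\rho)\,\xi^m\in\Phi(A)\iff p\,\xi^{R_\rho m}\in\Phi(D). \tag{RI}$$

By their Theorem 11, it is *specific* if and only if, for all category sets $B\subseteq A$, all forms $p$ on $B$ and all $m\in\mathbb N_0^A$,

$$(p\circ r_B)\,\xi^m\in\Phi(A)\iff p\,\xi^{r_Bm}\in\Phi(B). \tag{SP}$$

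We write $\mathbb C_{\rm r}$, $\mathbb C_{\rm s}$ and $\mathbb C_{\rm rs}$ for the classes of coherent systems that satisfy (RI), (SP) and both, respectively. Each class is closed under non-empty infima, which are taken by intersecting the sets $\Phi(A)$ (De Cooman et al., 2015, Theorems 8 and 12).

### 2.3 Assessments and Natural Extension

**Definition 1** (Prior Assessments)**.** A *prior assessment* is a family of gambles $f_i$ on $B_i^{n_i}$, where the $B_i$ are category sets. We let $a_i:=\mathrm{Mn}(f_i)$. A coherent system *satisfies* the assessment if $\underline H_{B_i}(a_i)\ge0$ for all $i$. The assessment is *consistent with* $\mathbb C_*$, for $*\in\{\rm r,s,rs\}$, if some member of $\mathbb C_*$ satisfies it. Its *natural extension* in $\mathbb C_*$ is then the infimum of all such members.

Any lower or upper bound on a prior prevision or probability can be put in this form by subtracting a constant and, if necessary, changing sign. We call an assessment *finite and rational* if it consists of finitely many rational-valued gambles.

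We denote the lower previsions of the natural extension by $\underline E^*_A(p|m)$. They are the infima of the $\underline H_A(p|m)$ over all systems in $\mathbb C_*$ that satisfy the assessment. Upper previsions are given by $\overline E^*_A(p|m):=-\underline E^*_A(-p|m)$. An event used as an argument stands for the form of its indicator.

*Running Example.* A subject considers a coin with outcomes $H$ and $T$, and states that the probability of two different outcomes in two flips is at most $\beta$, where $0<\beta<1/3$ is rational. This assessment has the single form $a=\beta(\xi_H+\xi_T)^2-2\xi_H\xi_T$. We shall examine what it implies for an experiment with three outcomes $H$, $T$ and $U$. ◊

## 3. The Natural Extension of a Prior Assessment

In this section, we fix an arbitrary prior assessment, and we let $*$ be either $\rm r$ or $\rm rs$. Our aim is to replace the infimum over inference systems by a minimum over measures on a single simplex.

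### 3.1 Tests

An assessed gamble can be transferred to a category set $A$ by selecting some categories of $A$ and mapping them to the categories of the gamble.

**Definition 2** (Tests)**.** A *test* for $A$ is a triple $t=(i,C,\sigma)$, where $\emptyset\ne C\subseteq A$ and $\sigma\colon C\to B_i$ is any map. Its form is $a_t:=a_i\circ R_\sigma\circ r_C$. A finite, compactly supported Borel measure $\nu$ on $\mathbb R_{\ge0}^A$ *passes* $t$ if

$$\int a_t(\xi)\,h(\xi_C,r_{A\setminus C}\xi)\,d\nu(\xi)\ge0\quad\text{for all continuous }h\ge0. \tag{2}$$

For $O\subseteq A$, we let $\mathcal T^{\rm rs}(A,O)$ consist of the tests with $C\cap O=\emptyset$, and $\mathcal T^{\rm r}(A,O)$ of those among them with $C=A$. The measures that pass all tests in $\mathcal T^*(A,O)$ form the set $\mathcal K^*(A,O)$. The probability measures on $\Sigma_A$ among them form the set $\mathcal M^*(A,O)$.

Here $O$ stands for the categories that have been observed. For a probability measure on $\Sigma_A$, Condition (2) says that $a_t$ has non-negative expectation *conditional on the chances of all categories outside $C$*. It can be seen as a one-sided version of the neutrality property of Connor and Mosimann (1969).

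**Proposition 3.** *Suppose that $\Phi\in\mathbb C_*$ satisfies the assessment. Then $a_i(e^b)\ge0$ for all $i$ and $b\in B_i$, and $\mathfrak M(\Phi,A,m)\subseteq\mathcal M^*(A,A[m])$ for all $A$ and $m$.*

### 3.2 An Inference System That Needs No Further Constraints

Conditions (RI) and (SP) are equivalences. One can therefore move to a larger category set, combine consequences there, and move back. It is not obvious that such detours yield nothing beyond the tests. We show this by constructing a suitable inference system.

For a non-zero form $p$ on $A$ and $x\in A$, let $\operatorname{ord}_xp$ be the largest $k$ such that $\xi_x^k$ divides $p$. The coefficient of this power of $\xi_x$ is a non-zero form on $A\setminus\{x\}$, the *initial form* $\operatorname{in}_xp$. We also let

$$O(p):=\{x:\operatorname{ord}_xp>0\}\quad\text{and}\quad p^\circ:=p\Big/\prod_{x\in A}\xi_x^{\operatorname{ord}_xp}.$$

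We define sets of forms $\mathcal G(A)$ recursively. For the empty set, $\mathcal G(\emptyset)$ consists of the positive constants. For $A\neq\emptyset$, a non-zero form $p$ belongs to $\mathcal G(A)$ if

G1. $\operatorname{in}_xp\in\mathcal G(A\setminus\{x\})$ for all $x\in A$;

G2. $\int p^\circ\,d\nu\ge0$ for all $\nu\in\mathcal K^*(A,O(p))$.

Initial forms are a familiar tool in the study of positive polynomials (Handelman, 1985). The skeptically cautious system of De Cooman et al. (2015) is also described by conditions on faces of the simplex.

**Proposition 4.** *Suppose that $a_i(e^b)\ge0$ for all $i$ and $b\in B_i$. Let $\Psi(A)$ consist of the restrictions to $\Sigma_A$ of the forms in $\mathcal G(A)$. Then $\Psi$ belongs to $\mathbb C_*$ and satisfies the assessment. Moreover, $\mathcal M^*(A,A[m])\subseteq\mathfrak M(\Psi,A,m)$ for all $A$ and $m$.*

### 3.3 The Envelope Theorem

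The two propositions combine into the following result.

**Theorem 5** (Envelope Theorem)**.** *Let $*\in\{\rm r,rs\}$. A prior assessment is consistent with $\mathbb C_*$ if and only if all its gambles are non-negative on all constant sequences. In that case, for every category set $A$, count vector $m$ and polynomial $p$,*

$$\underline E^*_A(p|m)=\min_{\mu\in\mathcal M^*(A,A[m])}\int p\,d\mu. \tag{3}$$

So the consistency of a finite rational assessment can be checked by inspection. We also see that posterior lower previsions depend only on *which* categories have been observed. Moreover, the point masses at the vertices pass all tests. Hence no prior assessment, finite or not, leads through these principles to non-vacuous lower previsions for the single next observation.

*Running Example.* The event that three trials give three different outcomes has the form $6\xi_H\xi_T\xi_U$. Under representation insensitivity alone, the tests require that $\int2\theta_x(1-\theta_x)\,d\mu\le\beta$ for each $x$. Since

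$$6\theta_H\theta_T\theta_U\le\tfrac16\sum_x2\theta_x(1-\theta_x),$$

the upper probability of the event is at most $\beta/2$. This value is attained by putting mass $9\beta/4$ at the centre of the simplex and the rest at a vertex.

Specificity adds the test with $C=\{H,T\}$ and $\sigma$ the identity. With $h=\theta_U$, it gives

$$\int2\theta_H\theta_T\theta_U\,d\mu\le\beta\int(1-\theta_U)^2\theta_U\,d\mu\le\beta^2/2.$$

The upper probability is now at most $3\beta^2/2$, which is strictly smaller than $\beta/2$. ◊

## 4. Computable Natural Extensions

A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals, and *upper semicomputable* if its negative is lower semicomputable. It is *computable*, meaning that an algorithm approximates it to any prescribed accuracy, exactly when it is both.

Under representation insensitivity alone, the function $h$ in Condition (2) is constant on the simplex, so each test is a single linear constraint. Specificity can turn a test into infinitely many.

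**Theorem 6.** *Consider a finite rational prior assessment whose gambles are non-negative on constant sequences, a rational polynomial $p$ on $\Sigma_A$ and a count vector $m$.*

(i) *$\underline E^{\rm r}_A(p|m)$ is an algebraic number, and an algorithm finds it exactly from these data. The same holds for $\underline E^{\rm rs}_A(p|m)$ when $|A|\le2$.*

(ii) *$\underline E^{\rm rs}_A(p|m)$ is lower semicomputable.*

The second statement gives ever better lower bounds, but no stopping rule. We obtain a stopping rule when the consistency condition of Theorem 5 holds strictly.

**Theorem 7.** *There is an algorithm that, given a finite rational prior assessment whose gambles are strictly positive on constant sequences, a rational polynomial $p$ on $\Sigma_A$, a count vector $m$ and a rational $\epsilon>0$, returns $\underline E^{\rm rs}_A(p|m)$ to within $\epsilon$.*

The reason is that a small violation of a test can then be repaired by adding a little mass on a lower-dimensional face of the simplex. This may require further repairs, but those take place on faces of still lower dimension.

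*Running Example.* The assessed gamble has the value $\beta>0$ on both constant sequences, so Theorem 7 applies, for any number of categories. ◊

## 5. Uncomputable Natural Extensions

This leaves the assessments with a gamble that vanishes on some constant sequence. Such gambles arise, for instance, when a subject judges one event to be at least as probable as another, and neither event contains a constant sequence.

### 5.1 The Main Results

Let $\mathrm{All}_N$ be the event that every category of $A$ occurs among the first $N$ observations.

**Theorem 8.** *Let $A$ have 32 elements, and let $\gamma\in[0,1]$ be upper semicomputable. There are a finite rational prior assessment on $A$ and its subsets, consistent with $\mathbb C_{\rm rs}$, and positive rationals $\alpha_0,\alpha_1$ such that*

$$\overline E^{\rm s}_A(\mathrm{All}_{32})=\overline E^{\rm rs}_A(\mathrm{All}_{32})=\alpha_0+\alpha_1\gamma.$$

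*Consequently, the lower previsions that natural extensions in $\mathbb C_{\rm rs}$ of finite rational prior assessments assign to rational gambles are exactly the lower semicomputable reals.*

Take $\gamma$ upper semicomputable but not computable. We then obtain a *single* finite assessment for which it is undecidable which rational gambles on 32 observations are desirable in the natural extension. Indeed, for rational $\lambda$, the gamble $\lambda-\mathbb I_{\mathrm{All}_{32}}$ is desirable if and only if $\lambda>\alpha_0+\alpha_1\gamma$.

When the assessment is part of the input, even rough approximation is impossible.

**Theorem 9.** *Let $A$ have 32 elements, and let $0<\delta<1$. There are an $N\in\mathbb N$ and an algorithm that turns any program into a finite rational prior assessment on $A$ and its subsets, consistent with $\mathbb C_{\rm rs}$, such that for $*\in\{\rm s,rs\}$,*

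$$\overline E^*_A(\mathrm{All}_N)=0\ \text{ if the program halts},\qquad\overline E^*_A(\mathrm{All}_N)\ge1-\delta\ \text{ otherwise}.$$

We obtain both theorems in two steps.

### 5.2 Transition Systems

A *transition system* in $\mathbb R^d$ consists of a compact set $V\subseteq\mathbb R^d$ and relations $\Delta_1,\dots,\Delta_\ell\subseteq V\times V$, with $\ell\ge1$, all given as real zero sets of rational polynomials. We require that the relations preserve the first coordinate: $v_1=w_1$ whenever $(v,w)\in\Delta_j$.

Adapting the terminology of Aubin (1991), we call $W\subseteq V$ *viable* if for every $v\in W$ and every $j$ there is a $w\in W$ with $(v,w)\in\Delta_j$. The union $V_\infty$ of all viable sets is viable.

**Proposition 10.** *From a Laurent polynomial $L(z_1,\dots,z_{11})$ with integer coefficients, one can compute a transition system in $\mathbb R^{14}$ such that*

$$\{v_1:v\in V_\infty\}=\{y\in[0,1]:y\le L(z)\text{ for all }z\in\mathbb N^{11}\}.$$

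### 5.3 Encoding a Transition System in an Assessment

We encode a transition $(v,w)\in\Delta_j$ as a point of $\Sigma_A$ near a fixed point $c$. One block of $d$ categories stores $v$, another stores $w$, and a further category stores $j$. A first assessed gamble rules out all interior points other than these codes and their permutations.

Specificity lets us condition on the chances in either block. The other assessed gambles use this to say that whenever a state is possible, so is a transition of each kind from it, and so is the state it leads to. Representation insensitivity applies these gambles to every other selection and pooling of categories too. We make those applications harmless by choosing $c$ generically, so that the chances themselves reveal which categories were selected.

**Proposition 11.** *Fix $d\in\mathbb N$ and a set $A$ of $2d+4$ categories. There are a rational point $c$ in the interior of $\Sigma_A$ and an algorithm that turns any transition system in $\mathbb R^d$ into a rational $\eta>0$ and a finite rational prior assessment on $A$ and its subsets. This assessment is consistent with $\mathbb C_{\rm rs}$, and for $*\in\{\rm s,rs\}$ and all $N$:*

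(i) *if $V_\infty=\emptyset$, then $\overline E^*_A(\mathrm{All}_N)=0$;*

(ii) *if $V_\infty\ne\emptyset$, then $\overline E^*_A(\mathrm{All}_N)\ge1-|A|(1-\frac12\min_xc_x)^N$ and*

$$\overline E^*_A(\mathrm{All}_{|A|})=|A|!\,\Big(\prod_{x\in A}c_x+\eta\sup_{v\in V_\infty}v_1\Big).$$

## 6. Conclusion

Representation insensitivity and specificity have formally similar characterisations, and both are preserved under infima. Their computational consequences are very different. For finite rational prior assessments, the first leads to algebraic numbers. Adding the second leads to all lower semicomputable numbers, although consistency remains just as easy to check. Closure under infima therefore does not guarantee that the conservative inferences associated with a principle can be calculated.

Theorem 7 offers a practical remedy. Weakening every bound in a consistent finite rational assessment by a rational $\epsilon>0$ makes its natural extension in $\mathbb C_{\rm rs}$ computable. By Equation (3) and compactness, the resulting lower previsions converge to the original ones as $\epsilon\downarrow0$. Theorem 8 shows that this convergence need not have a computable rate.

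Several questions remain. Our negative results apply to any assessment language that includes prior bounds, but Theorems 5–7 do not cover assessments about posterior models. The natural extensions studied here have vacuous immediate predictions, and we do not know whether a requirement that the system learns from observations would restore computability. Finally, the smallest number of categories on which an uncomputable lower prevision can occur in $\mathbb C_{\rm rs}$ lies between 3 and 32. We have not tried to optimise the upper bound.

## Appendix A. Notation

| notation | meaning | introduced in |
|---|---|---|
| $\xi_C$, $r_C\xi$ | sum over $C$, restriction to $C$ | Section 2.1 |
| $A[m]$ | observed categories | Section 2.1 |
| $R_\sigma$ | linear map induced by $\sigma$ | Section 2.1 |
| $\mathfrak M(\Phi,A,m)$ | measures dominating $\underline H_A(\cdot\vert m)$ | Section 2.2 |
| $a_i$, $a_t$ | assessed form, form of a test | Definitions 1 and 2 |
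| $\underline E^*_A$, $\overline E^*_A$ | natural extension in $\mathbb C_*$ | Section 2.3 |
| $\mathcal K^*$, $\mathcal M^*$ | measures passing the tests | Definition 2 |
| $\operatorname{in}_xp$, $p^\circ$ | initial form, $p$ without its monomial factor | Section 3.2 |
| $V_\infty$ | largest viable set | Section 5.2 |

## Appendix B. Proofs

### B.1 Proofs of Results in Section 3

**Lemma 12.** *Let $\Phi\in\mathbb C_{\rm s}$, let $g$ be a form on $C\subseteq A$ with $\underline H_C(g)\ge0$, and let $A[m]\cap C=\emptyset$. Then for all $\mu\in\mathfrak M(\Phi,A,m)$ and all continuous $h\ge0$,*

$$\int g(r_C\theta)\,h(\theta_C,r_{A\setminus C}\theta)\,d\mu\ge0.$$

*Proof of Lemma 12.* Let $n$ be the degree of $g$. For $\epsilon>0$ and $j\in\mathbb N_0$, the form $(g+\epsilon\xi_C^n)\xi_C^j$ belongs to $\Phi(C)$. By (SP), its product with $\xi^{k+m}$ belongs to $\Phi(A)$ whenever $A[k]\cap C=\emptyset$. Hence

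$$\int(g(r_C\theta)+\epsilon\theta_C^n)\,\theta_C^j\,\theta^k\,d\mu\ge0.$$

Letting $\epsilon\downarrow0$ proves the claim for monomials $h$. The argument of $h$ ranges over a simplex. There, a continuous $h\ge0$ is the uniform limit of its Bernstein approximations, which are non-negative combinations of monomials. □

*Proof of Proposition 3.* We first show that

$$\underline H_C(a_i\circ R_\sigma)\ge0\quad\text{for every map }\sigma\colon C\to B_i. \tag{4}$$

If $\sigma$ is onto, this follows from (RI) with $m=0$.

Otherwise, let $Z:=B_i\setminus\sigma(C)$, and fix $x_0\in C$ and $N\in\mathbb N$. Let $C'$ be the disjoint union of $C$ and $\{1,\dots,N\}\times Z$. Let $\rho\colon C'\to C$ fix $C$ and send the new categories to $x_0$. For $1\le j\le N$, let $\sigma_j$ agree with $\sigma\circ\rho$, except that $\sigma_j(j,b):=b$ for $b\in Z$. Each $\sigma_j$ is onto, so (4) holds for it.

Since $a_i$ is Lipschitz on $\Sigma_{B_i}$, there is a constant $M$, independent of $N$, such that

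$$|a_i(R_{\sigma_j}\theta)-a_i(R_\sigma R_\rho\theta)|\le M\,\theta_{\{j\}\times Z}\quad\text{for all }\theta\in\Sigma_{C'}.$$

Averaging over $j$ gives $a_i\circ R_\sigma\circ R_\rho\ge\frac1N\sum_ja_i\circ R_{\sigma_j}-M/N$ on $\Sigma_{C'}$. By Equation (1), the left-hand side has lower prevision at least $-M/N$. By (RI), so does $a_i\circ R_\sigma$. Letting $N\to\infty$ proves (4).

Taking $C$ to be a singleton in (4) gives $a_i(e^b)\ge0$. For $*=\rm rs$, the inclusion follows from (4) and Lemma 12. For $*=\rm r$, there are tests only when $m=0$. They have $C=A$, so $h$ is constant on $\Sigma_A$ and (4) suffices. □

In the next two lemmas we write $\mathcal K$ for $\mathcal K^*$.

**Lemma 13.** *Let $\nu\in\mathcal K(A,O)$.*

(i) *If $O\subseteq O'\subseteq A$, then $\nu\in\mathcal K(A,O')$.*

(ii) *If $w\ge0$ is a continuous function of $\xi_A$ and $r_O\xi$, then $w\nu\in\mathcal K(A,O)$.*

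(iii) *If $\rho\colon A\to D$ is onto, then the image of $\nu$ under $R_\rho$ is in $\mathcal K(D,\rho(O))$.*

(iv) *If $*=\rm rs$ and $\emptyset\ne B\subseteq A$, then the image of $\nu$ under $r_B$ is in $\mathcal K(B,O\cap B)$.*

*Proof of Lemma 13.* For (i), enlarging $O$ removes tests. For (ii), if $C\cap O=\emptyset$ then $w$ is a continuous function of $(\xi_C,r_{A\setminus C}\xi)$, so it can be absorbed into $h$.

For (iii), a test $(i,C,\sigma)\in\mathcal T^*(D,\rho(O))$ gives a test $(i,C',\sigma\circ\rho|_{C'})\in\mathcal T^*(A,O)$ with $C':=\rho^{-1}(C)$. The form of the second test is that of the first composed with $R_\rho$. The arguments of $h$ for the first test, evaluated at $R_\rho\xi$, are linear functions of $(\xi_{C'},r_{A\setminus C'}\xi)$. So Condition (2) carries over. For (iv), argue in the same way, regarding a test for $B$ as a test for $A$. □

**Lemma 14.** *The sets $\mathcal G(A)$ have the following properties.*

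(i) *If $q\xi^m\in\mathcal G(A)$ and $\nu\in\mathcal K(A,A[m])$, then $\int q\,d\nu\ge0$.*

(ii) *They are invariant under renaming categories, and contain all non-zero forms with non-negative coefficients. A multiple of a monomial belongs to $\mathcal G(A)$ only if its coefficient is positive.*

(iii) *$\mathcal G(A)$ is closed under positive linear combinations of forms of equal degree.*

(iv) *If $p\xi^m\in\mathcal G(A)$ and $A[m']\subseteq A[m]$, then $p\xi^{m'}\in\mathcal G(A)$.*

(v) *For $A\ne\emptyset$: $p\in\mathcal G(A)\iff p\xi_A\in\mathcal G(A)$.*

(vi) *Condition* (RI) *holds with $\mathcal G$ in place of $\Phi$.*

(vii) *If $*=\rm rs$, Condition* (SP) *holds with $\mathcal G$ in place of $\Phi$.*

*Proof of Lemma 14.* (i) Let $p:=q\xi^m$. Then $q=\xi^kp^\circ$ for some $k$, and both $A[k]$ and $A[m]$ are included in $O(p)$. By Lemma 13(i) and (ii), $\xi^k\nu\in\mathcal K(A,O(p))$. Now apply G2.

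The remaining statements are proved by induction on the number of categories. Statement (ii) is immediate from the definition.

(iii) Positive multiples and the case $A=\emptyset$ are clear. Let $p,q\in\mathcal G(A)$ have equal degree, and fix $x\in A$. If their orders in $\xi_x$ differ, then $\operatorname{in}_x(p+q)$ is $\operatorname{in}_xp$ or $\operatorname{in}_xq$. If the orders agree, then $\operatorname{in}_xp+\operatorname{in}_xq\in\mathcal G(A\setminus\{x\})$ by induction. This sum is therefore non-zero and equals $\operatorname{in}_x(p+q)$.

So $p+q$ is non-zero and satisfies G1, and its order in $\xi_x$ is $m_x:=\min\{\operatorname{ord}_xp,\operatorname{ord}_xq\}$. Hence $O(p+q)=A[m]$ and $(p+q)^\circ=p/\xi^m+q/\xi^m$. Condition G2 follows by applying (i) to both terms.

(iv) We have $\operatorname{in}_x(p\xi^{m'})=(\operatorname{in}_xp)\xi^{r_{A\setminus\{x\}}m'}$, and likewise for $m$, so G1 follows by induction. Also $(p\xi^{m'})^\circ=(p\xi^m)^\circ$ and $O(p\xi^{m'})\subseteq O(p\xi^m)$, so G2 follows from Lemma 13(i).

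(v) For $|A|=1$, use (ii). For $|A|\ge2$, we have $\operatorname{in}_x(p\xi_A)=(\operatorname{in}_xp)\xi_{A\setminus\{x\}}$, so by induction G1 holds for both forms or for neither. Moreover, $O(p\xi_A)=O(p)$ and $(p\xi_A)^\circ=p^\circ\xi_A$.

By Lemma 13(ii) with $w=\xi_A$, G2 for $p$ implies G2 for $p\xi_A$. Conversely, let $p\xi_A\in\mathcal G(A)$. If $p^\circ$ is constant, it is positive by (ii). Otherwise $p^\circ(0)=0$. Lemma 13(ii) with $w=1/(\xi_A+\epsilon)$ then gives

$$\int p^\circ\frac{\xi_A}{\xi_A+\epsilon}\,d\nu\ge0\quad\text{for all }\nu\in\mathcal K(A,O(p)),$$

and G2 for $p$ follows by dominated convergence as $\epsilon\downarrow0$.

(vi) Every onto map is a composition of bijections and maps that merge two categories. So we may assume that $\rho$ merges $x$ and $y$ into $z$ and fixes all other categories. We may also assume that $p\ne0$ and $m_x\ge m_y$. By moving monomial factors from $p$ into $\xi^m$, we may further assume that no $\xi_u$ with $u\ne z$ divides $p$.

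Let $P:=(p\circ R_\rho)\xi^m$ and $Q:=p\xi^{R_\rho m}$. After renaming $x$ as $z$, the form $\operatorname{in}_yP$ is $p\xi^{m'}$, where $m'$ agrees with $R_\rho m$ except that $m'_z=m_x$. The analogous statement holds for $\operatorname{in}_xP$, with $m_y$ in place of $m_x$.

Suppose that $P\in\mathcal G(A)$. Then $p\xi^{m'}\in\mathcal G(D)$ by G1. Since $m_x\ge m_y$, we have $D[m']=D[R_\rho m]$, and so $Q\in\mathcal G(D)$ by (iv).

Suppose conversely that $Q\in\mathcal G(D)$. Then $\operatorname{in}_xP$ and $\operatorname{in}_yP$ belong to the appropriate sets by (iv). For $u\notin\{x,y\}$, the forms $\operatorname{in}_uP$ and $\operatorname{in}_uQ$ are related in the same way as $P$ and $Q$, so the induction hypothesis applies. This gives G1.

For G2, our assumption on $p$ implies that no variable divides $p\circ R_\rho$. Hence $P^\circ=p\circ R_\rho$ and $O(P)=A[m]$. By Lemma 13(iii), the image of any $\nu\in\mathcal K(A,A[m])$ under $R_\rho$ lies in $\mathcal K(D,D[R_\rho m])$. Applying (i) to $Q$ gives $\int P^\circ\,d\nu\ge0$.

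(vii) Absorb $\xi^{r_Bm}$ into $p$, and add the other categories one at a time. It then suffices to consider $A=B\cup\{y\}$ with $y\notin B$, and $P:=p\xi_y^k$. We allow $B=\emptyset$, a case covered by (ii).

Since $\operatorname{in}_yP=p$, we see that $P\in\mathcal G(A)$ implies $p\in\mathcal G(B)$. Conversely, let $p\in\mathcal G(B)$. For $x\in B$ we have $\operatorname{in}_xP=(\operatorname{in}_xp)\xi_y^k$, so G1 holds by induction. Since $P^\circ=p^\circ$ and $O(P)\cap B=O(p)$, G2 follows from Lemma 13(iv). □

*Proof of Proposition 4.* By Lemma 14(v), the restriction of a form lies in $\Psi(A)$ if and only if the form lies in $\mathcal G(A)$, and any two members of $\Psi(A)$ are represented in $\mathcal G(A)$ by forms of equal degree. Only the zero form restricts to $0$. So $\Psi$ is coherent by Lemma 14(ii) and (iii), and belongs to $\mathbb C_*$ by (vi) and (vii).

Fix $i$ and $\epsilon>0$. For $\emptyset\ne C\subseteq B_i$, let $g_C$ be obtained from $a_i+\epsilon\xi_{B_i}^{n_i}$ by setting the variables outside $C$ to zero. It is positive at all vertices of $\Sigma_C$. We show by induction that $g_C\in\mathcal G(C)$.

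For $|C|=1$ this is Lemma 14(ii). For $|C|\ge2$, no variable divides $g_C$, and $\operatorname{in}_xg_C=g_{C\setminus\{x\}}$, which gives G1. Condition G2 follows from the test with $\sigma$ the inclusion of $C$ in $B_i$, and $h=1$. Taking $C=B_i$ shows that $\Psi$ satisfies the assessment.

Finally, let $\mu\in\mathcal M^*(A,A[m])$. If $(p-\lambda)\xi^m\in\Psi(A)$, then Lemma 14(i) gives $\int p\,d\mu\ge\lambda$. Hence $\mu\in\mathfrak M(\Psi,A,m)$. □

*Proof of Theorem 5.* The consistency criterion is necessary by Proposition 3 and sufficient by Proposition 4. By Proposition 3 and Equation (1), every system in $\mathbb C_*$ that satisfies the assessment has $\underline H_A(p|m)$ at least equal to the infimum of $\int p\,d\mu$ over $\mathcal M^*(A,A[m])$. For $\Psi$, the two propositions give $\mathfrak M(\Psi,A,m)=\mathcal M^*(A,A[m])$. So equality holds for $\Psi$, and the infimum is attained. □

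### B.2 Proofs of Results in Section 4

*Proof of Theorem 6.* There are finitely many tests. Let $\mathcal M_N$ be the set of probability measures on $\Sigma_A$ that satisfy Inequality (2) for all $t\in\mathcal T^*(A,A[m])$ and all monomials $h$ of degree at most $N$. These sets are weakly compact and decrease with $N$. By Bernstein approximation, their intersection is $\mathcal M^*(A,A[m])$. By compactness and Theorem 5, the minima $\lambda_N$ of $\int p\,d\mu$ over $\mathcal M_N$ increase to $\underline E^*_A(p|m)$.

Suppose that $\mathcal M_N$ is defined by $k$ inequalities. Together with $p$, their integrands define a polynomial map $\Sigma_A\to\mathbb R^{k+1}$. The possible vectors of integrals form the convex hull of its compact image. By Carathéodory's Theorem, measures with at most $k+2$ atoms attain all these vectors. So $\lambda_N$ is defined by a first-order formula over the reals with rational coefficients. By Tarski's (1951) quantifier elimination, it is algebraic and can be found exactly. This proves (ii).

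For $*=\rm r$, all tests have $C=A$, so $\mathcal M^{\rm r}(A,A[m])=\mathcal M_0$. For $*=\rm rs$ and $|A|\le2$, any other test has $|C|=1$. Its form is non-negative, so it imposes nothing. In both cases the required value is $\lambda_0$, which proves (i). □

For a test $t=(i,C,\sigma)$ and $\theta\in\Sigma_A$, let $\bar a_t(\theta):=a_t(\theta)/\theta_C^{n_i}$ if $\theta_C>0$, and $\bar a_t(\theta):=0$ otherwise. This function is bounded. A *fibre* of $t$ is a level set of $r_{A\setminus C}$ in $\Sigma_A$. Both $\theta_C$ and $h$ are constant on fibres. A finite measure $\nu$ concentrated on a countable subset of $\Sigma_A$ therefore passes $t$ if

$$\int_F\bar a_t\,d\nu\ge0\quad\text{for every fibre }F\text{ of }t. \tag{5}$$

For finitely supported $\nu$ the converse holds too, because $h$ can then isolate any fibre.

**Lemma 15.** *Fix $A$, and a finite assessment with all $a_i(e^b)>0$. There is a constant $\Lambda$ with the following property. For every rational $\theta\in\Sigma_A$, there is a measure $\nu_\theta$ of mass at most $\Lambda$, supported on finitely many rational points of $\Sigma_A$, that satisfies* (5) *for all tests $t=(i,C,\sigma)$. Moreover, $\int_F\bar a_t\,d\nu_\theta\ge1$ whenever $\theta\in F$ and $\theta_C>0$.*

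*Proof of Lemma 15.* Let $a_{\min}>0$ be a lower bound for the $a_i(e^b)$, and $a_{\max}$ an upper bound for the $|\bar a_t|$. Consider the sets $C\subseteq A$ on which $\theta$ has at least two non-zero coordinates. For each, obtain $\theta^{(C)}$ from $\theta$ by moving all of $\theta_C$ to one of these coordinates. Define

$$\nu_\theta:=\frac1{a_{\min}}\delta_\theta+\Big(1+\frac{a_{\max}}{a_{\min}}\Big)\sum_C\nu_{\theta^{(C)}}.$$

Since $\theta^{(C)}$ has fewer non-zero coordinates than $\theta$, the recursion has depth less than $|A|$. So the masses are uniformly bounded.

Fix a test $(i,C,\sigma)$ and a fibre $F$. By induction, every term of the sum contributes non-negatively to $\int_F\bar a_t\,d\nu_\theta$. The first term contributes zero if $\theta\notin F$ or $\theta_C=0$. So let $\theta\in F$ and $\theta_C>0$.

If $\theta$ has one non-zero coordinate in $C$, then $\bar a_t(\theta)\ge a_{\min}$, and the first term contributes at least $1$. Otherwise it contributes at least $-a_{\max}/a_{\min}$. But then $\theta^{(C)}\in F$, and by induction its term contributes at least $1+a_{\max}/a_{\min}$. □

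*Proof of Theorem 7.* Write $\mathcal M:=\mathcal M^{\rm rs}(A,A[m])$. By criterion (5), we can enumerate the members of $\mathcal M$ with finitely many rational atoms and rational weights. We show that they are weakly dense in $\mathcal M$. Their integrals of $p$ then approach the minimum (3) from above, while the $\lambda_N$ in the proof of Theorem 6 approach it from below. The algorithm stops when the two bounds are close enough.

Let $\mu\in\mathcal M$. Draw $\theta$ from $\mu$, and let $\hat\theta$ be the frequency vector of $N$ independent draws from $\theta$. Its law $\mu_N$ is supported on finitely many rational points and converges weakly to $\mu$.

Fix $t=(i,C,\sigma)\in\mathcal T^{\rm rs}(A,A[m])$ and a fibre $F$. The probability that $\hat\theta\in F$, given $\theta$, is a non-negative multiple of a monomial in $(\theta_C,r_{A\setminus C}\theta)$. Use this probability divided by $\theta_C^{n_i}+\delta$ as $h$ in Condition (2), and let $\delta\downarrow0$. Dominated convergence gives $\mathbb E[\bar a_t(\theta)\mathbb I_F(\hat\theta)]\ge0$. So the deficits

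$$\epsilon_{t,F}:=\max\Big\{0,-\int_F\bar a_t\,d\mu_N\Big\}$$

satisfy $\sum_F\epsilon_{t,F}\le\mathbb E|\bar a_t(\hat\theta)-\bar a_t(\theta)|$.

The right-hand side tends to zero as $N\to\infty$, by the law of large numbers and dominated convergence. Indeed, $\bar a_t$ is continuous at $\theta$ when $\theta_C>0$, and $\hat\theta_C=0$ almost surely when $\theta_C=0$.

Every fibre with a positive deficit contains a rational point $\theta_F$ with positive mass on $C$. By Lemma 15, the measure $\mu_N+\sum_{t,F}\epsilon_{t,F}\nu_{\theta_F}$ passes all tests in $\mathcal T^{\rm rs}(A,A[m])$. The added mass tends to zero. After normalisation, these measures therefore belong to $\mathcal M$ and converge weakly to $\mu$.

Finally, the members of $\mathcal M$ supported on a given finite rational set form a rational polytope, by (5). Those with rational weights are dense in it. □

### B.3 Proofs of Results in Section 5

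*Proof of Proposition 10.* Choose $k\in\mathbb N$ such that

$$G(y,u):=(u_1\cdots u_{11})^k\,[L(1/u_1,\dots,1/u_{11})-y]$$

is a polynomial. Let $V$ consist of the $(y,u_1,\dots,u_{11},s_1,s_2)\in\mathbb R^{14}$ with

$$y^2-y+\sum_{j=1}^{11}u_j^2+s_1^2=11\quad\text{and}\quad s_2^2=G(y,u).$$

This set is compact. We define twelve relations on $V$, marking the coordinates of the second point with primes. All of them require $y'=y$. For $j\le11$, the relation $\Delta_j$ further requires $u'_j(1+u_j)=u_j$ and $u'_i=u_i$ for $i\ne j$. It thus replaces $u_j=1/z_j$ by $1/(z_j+1)$. The relation $\Delta_{12}$ further requires $u'=(1,\dots,1)$.

Suppose that $V_\infty$ contains a point with first coordinate $y$. Using $\Delta_{12}$, it contains one with the same $y$ and $u=(1,\dots,1)$. So $y-y^2=s_1^2\ge0$, and $y\in[0,1]$. Using the other relations, it contains a point with the same $y$ and $u=(1/z_1,\dots,1/z_{11})$, for each $z\in\mathbb N^{11}$. There $G\ge0$, so $y\le L(z)$.

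Conversely, let $y\in[0,1]$ satisfy $y\le L(z)$ for all $z$. Then for each $z$, both equations can be solved for $s_1$ and $s_2$ at $u=(1/z_1,\dots,1/z_{11})$. The resulting points form a viable set. □

*Proof of Proposition 11.* Partition $A$ into two blocks $I$ and $J$ of size $d$ and four further categories $x_0,\dots,x_3$. We identify both $\mathbb R^I$ and $\mathbb R^J$ with $\mathbb R^d$.

**Step 1: the base point.** Let $B$ be $A\setminus I$ or $A\setminus J$. A *$B$-family* is a family $S=(S_b)_{b\in B}$ of pairwise disjoint non-empty subsets of $A$. It is *trivial* if $S_b=\{b\}$ for all $b$. For $\theta$ in the interior of $\Sigma_A$, let $S(\theta)$ be the point of $\Sigma_B$ proportional to $(\theta_{S_b})_{b\in B}$.

If $\xi_{S_b}\xi_{b'}=\xi_{S_{b'}}\xi_b$ holds identically for all $b\ne b'$, then $\xi_b$ divides $\xi_{S_b}$ for each $b$, so $S$ is trivial. For non-trivial $S$, proportionality of $S(c)$ and $r_Bc$ therefore confines $c$ to the zero set of a non-zero form. We choose a rational interior point $c$ with distinct coordinates that avoids these finitely many zero sets.

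By continuity, there is a rational $\kappa$ with $0<\kappa<\frac12\min_xc_x$ such that the set

$$U:=\{\theta\in\Sigma_A:|\theta_x-c_x|<\kappa\text{ for all }x\}$$

has the following properties.

U1. The intervals $(c_x-\kappa,c_x+\kappa)$, $x\in A$, are pairwise disjoint.

U2. For both choices of $B$: if $\theta,\theta'\in U$ and $S(\theta)$ is proportional to $r_B\theta'$, then $S$ is trivial.

Both $c$ and $\kappa$ depend only on $d$.

**Step 2: the codes.** Let $\Delta_0$ be the diagonal of $V\times V$. For $\tau\in\{0,\dots,\ell\}$ and $(v,w)\in\Delta_\tau$, consider the following equations in $\theta\in\mathbb R^A$:

$$\begin{gathered}r_I\theta=r_Ic+\eta v,\qquad r_J\theta=r_Jc+\eta w,\qquad\theta_{x_0}=c_{x_0},\qquad\theta_{x_1}=c_{x_1}+\eta\tau,\\ \theta_A=1,\qquad\prod_{x\in A}\theta_x=\prod_{x\in A}c_x+\eta v_1.\end{gathered}\tag{6}$$

For small $\eta$, they fix all coordinates except $\theta_{x_2}$ and $\theta_{x_3}$, and they fix the sum and product of these two. As $\eta\downarrow0$, this sum and product tend to those of the distinct numbers $c_{x_2}$ and $c_{x_3}$, uniformly because $V$ is compact.

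So for small rational $\eta>0$, Equations (6) always have exactly two real solutions: a point $\theta(\tau,v,w)\in U$, and the point obtained by exchanging its coordinates $x_2$ and $x_3$. A suitable $\eta$ can be found by search, using Tarski's decision procedure.

Let $\Theta_\tau:=\{\theta(\tau,v,w):(v,w)\in\Delta_\tau\}$ and $\Theta:=\bigcup_\tau\Theta_\tau$. The sets $\Theta_\tau$ are compact, and on $\Theta$ the ratio $\theta_{x_1}/\theta_{x_0}$ determines the *type* $\tau$.

Let $\widetilde\Theta$ be the union of the images of $\Theta$ under all permutations of $A$. In Equations (6), $v$ and $w$ are rational affine functions of $\theta$. So $\widetilde\Theta$ is a finite union of real zero sets of rational polynomials. By taking sums of squares and products, and homogenising with $\xi_A$, we compute a rational form $q$ that is non-negative on $\Sigma_A$ and vanishes there exactly on $\widetilde\Theta$. Let

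$$a^0:=-q\prod_{x\in A}\xi_x.$$

**Step 3: the assessment.** Consider each pair $(Q,\tau)$ in the list

$$(I,0),\dots,(I,\ell),\ (J,0), \tag{7}$$

and let $B:=A\setminus Q$. With $S$ ranging over $B$-families, define

$$\begin{aligned}X_+&:=\{S(\theta):\theta\in\Theta,\ \textstyle\bigcup_bS_b\ne B\}\cup\{S(\theta):\theta\in\Theta_\tau,\ \textstyle\bigcup_bS_b=B\},\\ X_-&:=\{S(\theta):\theta\in\Theta\setminus\Theta_\tau,\ \textstyle\bigcup_bS_b=B\}.\end{aligned}$$

These are compact subsets of the interior of $\Sigma_B$, invariant under permutations of $B$.

They are also disjoint. Suppose that $S(\theta)\in X_+$ equals $S'(\theta')\in X_-$. A family with union $B$ is a permutation of the trivial one, so after reindexing both families we may take $S'$ trivial. Then $S$ is trivial by U2, and so $\theta\in\Theta_\tau$. But $r_B\theta$ and $r_B\theta'$ are proportional, so $\theta'$ has type $\tau$ too, a contradiction.

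By the Stone–Weierstrass Theorem, there is therefore a rational polynomial $a$, divisible by $\prod_{b\in B}\xi_b$, such that

$$a>2\ell\ \text{ on }X_+\qquad\text{and}\qquad-1<a<0\ \text{ on }X_-. \tag{8}$$

Averaging over permutations of $B$ and homogenising with $\xi_B$ preserve these properties. So we may take $a$ to be a symmetric form, which we call $a^{Q,\tau}$. It can be found by enumeration, because Condition (8) is decidable.

The assessment consists of $a^0$ on $A$, and of a copy of each $a^{Q,\tau}$ on every subset of $A$ with $d+4$ elements. Symmetry makes these copies well defined. All these forms vanish at the vertices, so the assessment is consistent with $\mathbb C_{\rm rs}$ by Theorem 5.

Since $\mathbb C_{\rm rs}\subseteq\mathbb C_{\rm s}$, we have $\overline E^{\rm rs}_A\le\overline E^{\rm s}_A$. It therefore suffices to prove the upper bounds for $\mathbb C_{\rm s}$ and the lower bounds for $\mathbb C_{\rm rs}$.

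**Step 4: upper bounds.** Let $\Phi\in\mathbb C_{\rm s}$ satisfy the assessment, and let $\mu\in\mathfrak M(\Phi,A,0)$. Since $\int a^0\,d\mu\ge0$, the support of $\mu$ lies in the union of $\widetilde\Theta$ and the boundary of $\Sigma_A$. By Lemma 12,

$$\int a^{Q,\tau}(r_{A\setminus Q'}\theta)\,h(r_{Q'}\theta)\,d\mu\ge0 \tag{9}$$

for all pairs in (7), all $Q'\subseteq A$ of size $d$, and all continuous $h\ge0$. Averaging $\mu$ over the permutations of $A$ preserves these two properties and the probabilities of the events $\mathrm{All}_N$. We use nothing else about $\mu$, so we may assume that it is symmetric. Let $\Gamma$ be the intersection of its support with $\Theta$.

We claim that for each pair $(Q,\tau)$ in (7) and each $\theta\in\Gamma$, there is a $\theta'\in\Gamma\cap\Theta_\tau$ with $r_Q\theta'=r_Q\theta$.

Suppose not. Choose a continuous $h\ge0$ that is positive at $r_Q\theta$, vanishes on the compact set $r_Q(\Gamma\cap\Theta_\tau)$, and vanishes outside $\prod_{x\in Q}(c_x-\kappa,c_x+\kappa)$. Let $B:=A\setminus Q$, and consider any $\vartheta$ in the support of $\mu$ with $h(r_Q\vartheta)>0$.

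If $\vartheta$ is on the boundary, it has a zero coordinate, which must lie in $B$. So $a^{Q,\tau}(r_B\vartheta)=0$. Otherwise, $\vartheta$ is a permutation of some $\vartheta'\in\Theta$, and $\vartheta'\in\Gamma$ by symmetry. By U1, this permutation fixes every element of $Q$. Hence $h(r_Q\vartheta')>0$, so $\vartheta'\notin\Theta_\tau$, and Condition (8) gives $a^{Q,\tau}(r_B\vartheta)<0$.

For $Q'=Q$, the continuous integrand in (9) is thus non-positive on the support of $\mu$, and negative at its point $\theta$. The integral is then negative. This contradiction proves the claim.

Let $W$ be the set of $v$ such that $\theta(\tau,v,w)\in\Gamma$ for some $\tau$ and $w$. Take $v\in W$ and $1\le j\le\ell$. The claim for $(I,j)$ gives a $w$ with $(v,w)\in\Delta_j$ and $\theta(j,v,w)\in\Gamma$. The claim for $(J,0)$ then gives $\theta(0,w,w)\in\Gamma$, so $w\in W$. Hence $W$ is viable, and $W\subseteq V_\infty$.

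The form of $\mathrm{All}_N$ vanishes on the boundary of $\Sigma_A$. If $V_\infty=\emptyset$, then $\Gamma=\emptyset$, so the symmetric measure $\mu$ is concentrated on the boundary. This proves (i).

If $V_\infty\ne\emptyset$, the last of Equations (6) shows that

$$\prod_x\theta_x\le\prod_xc_x+\eta\sup_{v\in V_\infty}v_1$$

at all interior points of the support of $\mu$. The right-hand side is positive, so the inequality also holds on the boundary. Since $\mathrm{All}_{|A|}$ has the form $|A|!\prod_x\xi_x$, this gives the upper bound in (ii).

**Step 5: lower bounds.** Fix $v\in V_\infty$. By viability, we can choose points $v^\omega\in V_\infty$, indexed by the finite words $\omega$ over $\{1,\dots,\ell\}$, such that the empty word gives $v$ and $(v^\omega,v^{\omega j})\in\Delta_j$ for all $\omega$ and $j$. They all have first coordinate $v_1$. With the convention $v^{\omega0}:=v^\omega$, define

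$$\lambda:=\sum_\omega(2\ell)^{-|\omega|}\delta_{v^\omega}\qquad\text{and}\qquad\nu:=\sum_\omega(2\ell)^{-|\omega|}\sum_{\tau=0}^\ell\delta_{\theta(\tau,v^\omega,v^{\omega\tau})}.$$

The measure $\nu$ has mass $2(\ell+1)$ and is concentrated on $\Theta$. We verify that it passes every test $t=(i,C,\sigma)$.

If $\sigma$ is not onto, then $a_t=0$, because every assessed form is divisible by all its variables. If $\sigma$ is onto and the assessed form is $a^0$, then $\sigma$ is a permutation of $A$, and $a_t$ vanishes on $\Theta$.

Now let $\sigma$ be onto, and let the assessed form be a copy of $a^{Q,\tau}$. By symmetry, we may regard $\sigma$ as a map onto $B:=A\setminus Q$. The sets $\sigma^{-1}(b)$ then form a $B$-family with union $C$. If $C\ne B$, Condition (8) gives $a_t>0$ on $\Theta$.

If $C=B$, then $\bar a_t>2\ell$ on $\Theta_\tau$ and $\bar a_t>-1$ on the rest of $\Theta$. By criterion (5), it suffices that in each fibre, the other types together have at most $2\ell$ times the mass of type $\tau$.

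For $Q=I$, a fibre fixes the state $u$ stored in $I$, and each of the $\ell+1$ types has mass $\lambda(\{u\})$ in it. For $(Q,\tau)=(J,0)$, a fibre fixes the state $u$ stored in $J$. Type $0$ has mass $\lambda(\{u\})$ in it, and the other types together have mass

$$\sum_{\omega,\,j\ge1:\ v^{\omega j}=u}(2\ell)^{-|\omega|}\le2\ell\,\lambda(\{u\}).$$

The condition holds in both cases.

So the normalisation $\mu$ of $\nu$ lies in $\mathcal M^{\rm rs}(A,\emptyset)$. By Equations (6), it gives $\mathrm{All}_{|A|}$ the probability $|A|!(\prod_xc_x+\eta v_1)$. On $\Theta$, every coordinate exceeds $\frac12\min_xc_x$. By the union bound, $\mu$ therefore gives $\mathrm{All}_N$ a probability of at least $1-|A|(1-\frac12\min_xc_x)^N$. Applying Theorem 5 and taking the supremum over $v\in V_\infty$ completes the proof. □

For the last two proofs we use Matiyasevich's nine unknowns theorem (Jones, 1982): for every recursively enumerable $Y\subseteq\mathbb N$, there is an integer polynomial $D_Y$ such that $n\in Y$ if and only if $D_Y(n,z_3,\dots,z_{11})=0$ has a solution in $\mathbb N^9$. We apply Proposition 11 with $d=14$, so that $|A|=32$.

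*Proof of Theorem 8.* The map $\pi(z_1,z_2):=(z_1+z_2)^2+z_1$ is injective on $\mathbb N^2$. Since $\gamma$ is upper semicomputable, the set $Y:=\{\pi(z_1,z_2):z_1/z_2>\gamma\}$ is recursively enumerable. Let

$$L(z):=z_1/z_2+D_Y(\pi(z_1,z_2),z_3,\dots,z_{11})^2.$$

Where the square is non-zero, $L>1\ge\gamma$. Where it is zero, the values of $L$ are exactly the rationals greater than $\gamma$. So the infimum of $L$ over $\mathbb N^{11}$ is $\gamma$.

Proposition 10 gives a transition system with $\{v_1:v\in V_\infty\}=[0,\gamma]$. Proposition 11 then gives the first statement, with $\alpha_0=32!\prod_xc_x$ and $\alpha_1=32!\,\eta$.

Every lower semicomputable real can be written as $k-\gamma$, with $k$ an integer and $\gamma\in[0,1]$ upper semicomputable. It is then the lower prevision of the rational gamble $k-(\mathbb I_{\mathrm{All}_{32}}-\alpha_0)/\alpha_1$. The converse is Theorem 6(ii). □

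*Proof of Theorem 9.* Let $Y$ be the set of indices of halting programs. For the program with index $n$, let $L(z):=2D_Y(n,z_3,\dots,z_{11})^2-1$. If the program halts, then $L$ takes the value $-1$. Otherwise $L\ge1$ on $\mathbb N^{11}$. So the transition system of Proposition 10 has $V_\infty=\emptyset$ if and only if the program halts.

The point $c$ in Proposition 11 does not depend on the program. Choose $N$ such that $32(1-\frac12\min_xc_x)^N\le\delta$, and apply that proposition. □
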